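# A SHORT PROOF OF THE CONVERGENCE OF TWO-STAGE ITERATIVE PROCESSES FOR LINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A = M - N$, with $A$ and $M$ nonsingular, and let the $k$th step of the outer iteration $Mf^{k+1} = Nf^k + b$ be carried out approximately by $p_k$ steps of a linear inner iteration started at the current iterate. Nichols proved that if the inner iteration converges and $\rho(M^{-1}N) < 1$, then the combined process converges to $A^{-1}b$ whenever $p_k$ eventually stays above a fixed threshold. We derive this theorem from one three-term identity, using only the factors of a polynomial which annihilates $M^{-1}N$. The proof needs no canonical or triangular form, no theorem on the existence of a contracting norm, and no prior result on powers of a matrix. When the inner errors decay geometrically, it also gives an explicit, though conservative, threshold.

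**1. Introduction.** A two-stage process solves the nonsingular linear system

$$Af = b \tag{1}$$

by an outer iteration whose steps are themselves computed iteratively. The basic result on such processes is due to Nichols [7, Theorem 1]: if each stage converges separately, then a sufficiently large number of inner steps makes the whole process converge. Later work has related the rate of convergence to the outer spectral radius (Frommer and Szyld [4]), identified splittings for which any number of inner steps suffices (Lanzkron, Rose and Szyld [6], and [4]), and treated parallel variants (Bru, Migallón, Penadés and Szyld [2]). The underlying stability principle for difference equations goes back to Perron [9].

Nichols's proof rests on a quoted theorem (Ortega and Rheinboldt [8]): a matrix with spectral radius less than one is a contraction in some norm. That theorem holds most of the difficulty, and the norm used in [7] is built from the Jordan form.

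Here we prove the convergence theorem, under its original hypotheses, directly from the definition of an eigenvalue. The tool is the sequence of partial products of an annihilating polynomial. Putzer [10] used these products to compute matrix exponentials without the Jordan form, and Elaydi and Harris [3] used them to compute matrix powers. We scale them by powers of a small parameter, as is done with the basis vectors in the classical construction of the norm. Neither device is new. Our contribution is to apply them directly to the two-stage error, where they reduce the whole proof to one inequality.

**2. Definitions.** All matrices are $n \times n$, real or complex, and act on $\mathbb{C}^n$. We write $\|\cdot\|$ for the maximum norm of a vector and for the subordinate row-sum norm of a matrix. The spectral radius $\rho(C)$ is the largest modulus of an eigenvalue of $C$.

Let $A = M - N$, with $A$ and $M$ nonsingular, and put $C = M^{-1}N$ and $f = A^{-1}b$. From the current iterate $g^k$, an exact outer step would produce the solution $v$ of

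$$Mv = Ng^k + b. \tag{2}$$

The inner process produces approximations $v^m$ to $v$, and its error matrices $T_m$ satisfy

$$v^m - v = T_m(v^0 - v). \tag{3}$$

The *two-stage process* takes $v^0 = g^k$ and $g^{k+1} = v^{p_k}$.

Let $e^k = g^k - f$. Subtracting $Mf = Nf + b$ from (2) gives $v - f = Ce^k$, and hence $g^k - v = (I - C)e^k$. Therefore, by (3),

$$e^{k+1} = Ce^k + T_{p_k}(I - C)e^k. \tag{4}$$

When $p_k = p$ for every $k$, the iteration matrix is $C_p = C + T_p(I - C)$.

**3. Convergence.** The following is Nichols's theorem, together with the rate which the proof supplies.

THEOREM 1. *Suppose that $\rho(C) < 1$ and that $T_m \to 0$ as $m \to \infty$. Fix any $\gamma$ with $\rho(C) < \gamma < 1$. There is an integer $P$ such that, for every $g^0$ and every $K$, if $p_k \geq P$ for all $k \geq K$, then $g^k \to A^{-1}b$, and in fact $\|e^k\| = O(\gamma^k)$.*

*Proof.* The matrices $I, C, \dots, C^{n^2}$ are linearly dependent, so some monic polynomial vanishes at $C$. Splitting it into linear factors and cancelling every invertible factor $C - \lambda I$, we obtain

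$$(C - \lambda_1 I) \cdots (C - \lambda_s I) = 0, \tag{5}$$

where each $\lambda_j$ is an eigenvalue of $C$. Put $\delta = (\gamma - \rho(C))/2$ and

$$Q_0 = I, \qquad Q_j = \delta^{-1}Q_{j-1}(C - \lambda_j I), \quad 1 \leq j \leq s, \tag{6}$$

so that $Q_s = 0$. Since $T_m \to 0$, we can choose $P$ with

$$\|Q_jT_m(I - C)\| \leq \delta \quad \text{for all} \quad m \geq P, \quad 0 \leq j < s. \tag{7}$$

Multiplying (4) by $Q_{j-1}$ and using (6), we have, for $1 \leq j \leq s$,

$$Q_{j-1}e^{k+1} = \lambda_jQ_{j-1}e^k + \delta\, Q_je^k + Q_{j-1}T_{p_k}(I - C)e^k. \tag{8}$$

Let $u_k = \max_{0 \leq j \leq s}\|Q_je^k\|$, so that $\|e^k\| \leq u_k$. For $k \geq K$, the three terms on the right of (8) have norms at most $\rho(C)u_k$, $\delta u_k$ and $\delta u_k$. Since also $Q_se^{k+1} = 0$,

$$u_{k+1} \leq (\rho(C) + 2\delta)\,u_k = \gamma u_k. \tag{9}$$

Hence $\|e^k\| \leq \gamma^{k-K}u_K \to 0$. ∎

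The stationary corollary in [7] follows from the same inequality.

COROLLARY. *Under the hypotheses of Theorem 1, and with $P$ as in (7), $\rho(C_p) \leq \gamma < 1$ for every $p \geq P$.*

*Proof.* Take $p_k = p$ and $K = 0$, and let $e^0$ be an eigenvector of $C_p$ with eigenvalue $\lambda$. Then $u_0 > 0$ and $u_1 = |\lambda|u_0$, so (9) gives $|\lambda| \leq \gamma$. ∎

We now compare this argument with the other routes to Theorem 1 known to us. Each first proves a theorem about $C$ alone, which already implies convergence of the exact outer iteration, and then adds a perturbation argument.

(i) The route of [7] reduces $C$ to Jordan form, rescales the basis, and transports a norm through the resulting similarity; see [7, (71)–(74)]. It then estimates $T_m$, $C_{p_k}$ and the products of the $C_{p_k}$ in the new norm. A triangular form can replace the Jordan form, but this still requires an induction on the dimension, a change of basis, and an estimate of the off-diagonal part.

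(ii) One can instead begin with the spectral radius formula $\|C^r\|^{1/r} \to \rho(C)$. One then either builds a norm from the powers of $C$, as in Rota and Strang [11], or fixes $r$ with $\|C^r\| < 1$ and perturbs blocks of $r$ steps. Bochi [1, § 1] gives a short proof of the formula without normal forms. It uses the Cayley–Hamilton theorem, bounds on the coefficients of the characteristic polynomial, the identity $\rho(C^r) = \rho(C)^r$, and Fekete's lemma on submultiplicative sequences.

The proof above has no such preliminary theorem. Its only input beyond first principles is the factorization of a complex polynomial, and the outer and inner errors are handled together in (8). As in [7], the end result is a contraction, since $u_k$ is a norm of $e^k$. The saving is that this norm is written down at once, and its contraction property is read off from the recursion (6) which defines it.

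**4. Examples and applications.** We first illustrate condition (7) with an example which also shows that $P$ cannot be determined from $\rho(C)$ and the $T_m$ alone. Let $c \geq 1$, $0 < \mu < 1$, $M = I$, and

$$N = C = \begin{bmatrix} 0 & c \\ 0 & 0 \end{bmatrix}, \qquad H = \mu\begin{bmatrix} 0 & 0 \\ 1 & 1 \end{bmatrix}.$$

Solve the inner equation $Mv = d$ by $v^{m+1} = Hv^m + (I - H)d$. Then $T_m = H^m$, and for $m \geq 1$,

$$T_m(I - C) = \mu^m\begin{bmatrix} 0 & 0 \\ 1 & 1 - c \end{bmatrix}.$$

Here $\rho(C) = 0$ and $C^2 = 0$, so we may take $s = 2$ and $Q_1 = C/\delta$. The two norms in (7) are $c\mu^m$ and $c^2\mu^m/\delta$. If

$$P > \frac{2\log(2c)}{\log(1/\mu)}, \tag{10}$$

then (7) holds with $\delta = c\mu^{P/2}$, and $\gamma = 2\delta < 1$. On the other hand, $\det C_p = -c\mu^p$. The stationary process can therefore converge for all starting vectors only if $p > \log c/\log(1/\mu)$. Thus (10) has the correct order of growth as $c \to \infty$.

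The proof also applies to inner processes which are nonlinear or which change from one outer step to the next. (For inexact iterations controlled by a relative tolerance, see Golub and Overton [5].) Keep the assumption $\rho(C) < \gamma < 1$, and in place of (3) suppose that

$$\|g^{k+1} - v\| \leq \tau\|g^k - v\| \quad \text{for all} \quad k \geq K,$$

where $v$ solves (2). The last term of (8) becomes $Q_{j-1}(g^{k+1} - v)$, whose norm is at most $\tau\|Q_{j-1}\|\,\|I - C\|\,u_k$. Hence (9) remains true, and $g^k \to f$, provided that

$$\tau\,\|I - C\|\max_j\|Q_j\| \leq \delta.$$

**5. Estimates of work.** The general estimate in [7, § 5] contains the condition number of a Jordan basis of $C$, which Nichols notes is seldom available. Condition (7) gives a threshold with no such quantity.

THEOREM 2. *Suppose that $\rho(C) \leq r < \gamma < 1$ and that $\|T_m\| \leq a\mu^m$ for all $m \geq 1$, where $a > 0$ and $0 < \mu < 1$. Put*

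$$\delta = \frac{\gamma - r}{2}, \qquad q = \left(\max\left\{1, \frac{\|C\| + r}{\delta}\right\}\right)^{n-1},$$

*and let $P$ be a positive integer with*

$$P \geq \frac{\log\left(aq\|I - C\|/\delta\right)}{\log(1/\mu)}. \tag{11}$$

*If $p_k \geq P$ for all $k$, then $\|e^k\| \leq q\gamma^k\|e^0\|$.*

*Proof.* The proof of Theorem 1 uses $\rho(C)$ only as an upper bound for the $|\lambda_j|$, so we may replace it by $r$. By the Cayley–Hamilton theorem, (5) holds with $s = n$ when the $\lambda_j$ are the eigenvalues of $C$ counted with multiplicity. Since $\|C - \lambda_jI\| \leq \|C\| + r$, definition (6) gives $\|Q_j\| \leq q$ for $j < n$. Thus (11) implies (7). Finally $u_0 \leq q\|e^0\|$, and (9) gives the result. ∎

Under these hypotheses, with $p_k = P$, the error is reduced by a factor $\eta \in (0,1)$ after at most

$$P\left\lceil \frac{\log(q/\eta)}{\log(1/\gamma)} \right\rceil$$

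inner steps in all. The constant $q$ can grow exponentially with $n$, so this is a conservative guarantee and not an estimate of the optimal number of inner steps. When the symmetry conditions of [7, Theorem 2] hold, the estimates given there are to be preferred.
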